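\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Recoverable robust shortest paths under a continuous budget: series-parallel hardness and a treewidth dichotomy for approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem in acyclic digraphs with $m$ arcs under interval continuous budgeted uncertainty. Its special case, representatives selection, was recently shown to be polynomially solvable, while the series-parallel case remained open. We prove that this case is strongly NP-hard, already for representatives selection with subdivided arcs. Our main result is that the problem can nevertheless be approximated well in every class of bounded treewidth, without exceeding the recovery parameter: within $1+\eps$ in $m^{O(\log\log m)}$ time, and within $O(\log\log m)$ in polynomial time. The best previous ratio independent of the costs was~$m$. We also show that the ratio $m^{1-\eps}$ is NP-hard to achieve in planar acyclic digraphs. Together, these results give a dichotomy for all minor-closed graph classes.
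\end{abstract}

\section{Problem formulation}

We consider a two-stage shortest path problem with uncertain costs. The input is an acyclic multidigraph $G=(V,A)$ with $m=|A|$ arcs, a source $s$ and a sink $t$. We may assume that every arc lies on an $s$-$t$ path. Paths are identified with their arc sets, and $\Phi$ is the set of all $s$-$t$ paths. Each arc $e$ has a first-stage cost $C_e\geq 0$, a nominal second-stage cost $\underline{c}_e\geq 0$ and a maximum deviation $\Delta_e\geq 0$. For a vector $\pmb{z}\in\Rset^A$ and a path $P$ we write $z(P)=\sum_{e\in P}z_e$, and $[n]=\{1,\dots,n\}$.

A first-stage path $X$ may later be replaced by any path in its neighborhood
$$\Phi(X,k)=\{Y\in\Phi:\ a_1|Y\setminus X|+a_2|X\setminus Y|\leq k\},$$
where the integer $k\in\{0,\dots,m\}$ is the \emph{recovery parameter}. The choices $(a_1,a_2)=(1,0)$, $(0,1)$ and $(1,1)$ give the \emph{inclusion}, \emph{exclusion} and \emph{symmetric difference} neighborhoods. All our results hold for each of the three. The second-stage costs come from the \emph{interval continuous budgeted uncertainty set}~\cite{NO13}
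$$\mathcal{U}(\Gamma)=\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{0}\leq\pmb{\delta}\leq\pmb{\Delta},\ \|\pmb{\delta}\|_1\leq\Gamma\}.$$
The \emph{Recoverable Robust Shortest Path} problem~\cite{B12,LLMS09} is
\begin{equation}
\text{RR-SP:}\quad \OPT_k=\min_{X\in\Phi}F_k(X),\qquad F_k(X)=C(X)+\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\ \min_{Y\in\Phi(X,k)}c(Y).\label{rrsp}
\end{equation}
The inner max-min problem, for a fixed $X$, is the \emph{adversarial problem}.

We now review what is known. Without a budget, the problem is strongly NP-hard and inapproximable in general digraphs~\cite{B12}, but polynomially solvable in acyclic ones~\cite{JKZa}. With a discrete budget it is NP-hard in series-parallel digraphs~\cite{GLW22}. The continuous budget is less well understood. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZb} proved that RR-SP is strongly NP-hard in layered digraphs. For acyclic digraphs they gave an $m$-approximation, and they excluded the ratio $2^{\log^{1-\eps}m}$ unless NP has quasi-polynomial algorithms. Further approximation algorithms, with ratios that depend on the cost data, appear in~\cite{JKZa}. Two questions about the continuous budget are left open in~\cite{JKZb}: the gap between the approximation bounds, and the complexity of the series-parallel case. As a step towards the second, the same authors~\cite{JKZc} gave a strongly polynomial algorithm for \emph{representatives selection}, where $G$ is a series composition of bundles of parallel arcs.

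We answer both questions and show that treewidth governs the approximability of RR-SP. If the underlying undirected graph has bounded treewidth, then RR-SP has an approximation scheme running in $m^{O(\log\log m)}$ time and a polynomial-time $O(\log\log m)$-approximation (Theorem~\ref{tmain} and Corollary~\ref{cmain}). Series-parallel digraphs have treewidth at most two, so they are covered. An exact algorithm or an FPTAS for them would imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{tsp}). In planar acyclic digraphs, the known ratio $m$ is essentially optimal (Theorem~\ref{tplanar}). We do not decide whether bounded treewidth admits a PTAS for unrestricted~$k$.

The main obstacle is that an optimal recovery strategy is a \emph{distribution} over paths, each of which must respect the bound $k$ exactly. A dynamic program cannot afford to store distributions of path lengths. We use linear programming duality to show that any strategy can be replaced, at a small loss, by $O(\log k)$ Markov chains with a constant number of states at each node. Each chain keeps a safety margin large enough to absorb its own fluctuations, and it can be described by $O(\log\log m)$ additional bits at each separator.

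\section{Flow formulation of RR-SP}

A \emph{flow} $f$ assigns nonnegative weights to $s$-$t$ paths. Its \emph{value} $|f|$ is the total weight, and its \emph{load} $y_e(f)$ is the weight of the paths containing~$e$. Let $g(\pmb{y})=\max_{\pmb{c}\in\mathcal{U}(\Gamma)}\pmb{c}^T\pmb{y}$. This function is nondecreasing and positively homogeneous. As in~\cite{NO13,JKZc}, the minimax theorem gives
\begin{equation}
F_k(X)=C(X)+\min\{g(\pmb{y}(f)):\ f\text{ is a flow on }\Phi(X,k),\ |f|=1\}.\label{eflow}
\end{equation}
Dualizing the budget constraint, as in~\cite{BS03}, gives
\begin{equation}
g(\pmb{y})=\min_{\beta\geq 0}\Big(\Gamma\beta+\sum_{e\in A}\big(\underline{c}_ey_e+\Delta_e\max\{0,y_e-\beta\}\big)\Big),\label{ebeta}
\end{equation}
where the minimum is attained at $\beta=0$ or at one of the $y_e$.

It is useful to let the algorithm work with a recovery parameter $k'\in\{k,\dots,2m\}$ while competing with $\OPT_k$. The main case is $k'=k$. Given $X$ with characteristic vector $\pmb{x}$, define
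$$\ell_e=a_1-(a_1+a_2)x_e\in\{-1,0,1\},\qquad L=k'+1-a_2|X|.$$
Then $a_1|Y\setminus X|+a_2|X\setminus Y|=a_2|X|+\ell(Y)$, and so
\begin{equation}
Y\in\Phi(X,k')\iff \ell(Y)<L.\label{elen}
\end{equation}
Thus the adversarial problem is a length-bounded flow problem (cf.~\cite{BEH10}) whose lengths depend on~$X$. Define the \emph{scales} $\sigma_j=4^j(k'-k+1)$, and let $J\geq 1$ be the least integer with $\sigma_J>k'+1$. Then
$$J=O\Big(1+\log\frac{k'+1}{k'-k+1}\Big).$$
Every $Y\in\Phi$ has $\ell(Y)>L-\sigma_J$, and every $Y\in\Phi(X,k)$ has $\ell(Y)\leq L-\sigma_0$.

In Sections~\ref{secadv} and~\ref{secalg} we fix $\eps\leq 1/1000$ with $1/\eps$ an integer. Constants in $O(\cdot)$ may depend on $\eps$ and on the bound on the treewidth. We assume that $m$ is large in terms of these constants, since smaller instances can be solved by enumeration.

\section{Properties of the adversarial problem}
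\label{secadv}

Fix $X\in\Phi$ and a flow $f$ on $\Phi(X,k)$. The results of this section hold in every acyclic digraph. They are used only in the analysis, so nothing here has to be computed.

A \emph{route} is a path starting at $s$ with real \emph{labels} $\theta_w$ on its nodes, such that $\theta_s=0$ and $\theta_v\geq\theta_u+\ell_e$ for each of its arcs $e=(u,v)$. We make each path $Y$ in the support of $f$ a route by setting $\theta^Y_w=\ell(Y[s,w])$ for $w\neq t$ and $\theta^Y_t=L-\sigma_0$. Here $Y[u,v]$ is the subpath from $u$ to~$v$.

We split $f$ according to the safety margin that can be obtained by rerouting. Put $R_J=f$. Given $R_j$, let the \emph{zone} $Z^j_w$ consist of all reals within $7\sigma_j$ of $\theta^Y_w$ for some $Y\in\operatorname{supp}R_j$ that visits~$w$. A \emph{$j$-route} is an $s$-$t$ route with $\theta_w\in Z^j_w$ at all its nodes and $\theta_t=L-\sigma_j$. For $j=J,\dots,1$, choose a flow $S_j\leq R_j$ (path by path) and a flow $f_j$ on $j$-routes that
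\begin{equation}
\text{maximize}\quad |f_j|-(1-\eps)|S_j|\quad\text{subject to}\quad \pmb{y}(f_j)\leq\pmb{y}(S_j),\label{epeel}
\end{equation}
and put $R_{j-1}=R_j-S_j$. This is a finite linear program, because one labeling per path suffices. Finally, put $f_0=S_0=R_0$, which is a flow on $0$-routes. No $J$-route exists, so $f_J=S_J=0$.

\begin{lemma}\label{lpeel}
We have $\sum_{j<J}|f_j|\geq(1-\eps)|f|$ and $\sum_{j<J}\pmb{y}(f_j)\leq\pmb{y}(f)$. Moreover, for each $i\in[J]$ there are prices $\pmb{\lambda}^i\in\Rset^A_+$ such that:
\begin{enumerate}[(i)]
\item $\lambda^i(P)\geq 1$ for every $i$-route $P$, and $\lambda^i(Y)\leq 1-\eps$ for every $Y\in\operatorname{supp}R_{i-1}$;
\item $(\pmb{\lambda}^i)^T\pmb{y}(f_j)\leq|f_j|$ for every $j<i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The zero solution is feasible in~\eqref{epeel}, so $|f_j|\geq(1-\eps)|S_j|$. Since $\sum_jS_j=f$, the first two claims follow.

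Consider maximizing $|f'|-(1-\eps)|S'|$ over all flows $f'$ on $i$-routes and $S'$ on $\operatorname{supp}R_{i-1}$ with $\pmb{y}(f')\leq\pmb{y}(S')$. The optimal value is~$0$. Otherwise a small multiple of a solution with positive value could be added to $(f_i,S_i)$, contradicting its optimality. Hence the dual program is feasible, and its constraints are exactly~(i). For $j<i$ we have $S_j\leq R_{i-1}$. Therefore $(\pmb{\lambda}^i)^T\pmb{y}(f_j)\leq(\pmb{\lambda}^i)^T\pmb{y}(S_j)\leq(1-\eps)|S_j|\leq|f_j|$.
\end{proof}

Consider now an $s$-$t$ path $P$ with arbitrary real labels $\theta$. We call the labels \emph{$i$-close} if each $\theta_w$ is within $2\sigma_i$ of $\theta^Y_w$ for some $Y\in\operatorname{supp}R_{i-1}$ that visits~$w$. Their \emph{defect} is $d(\theta)=\sum_{e\in P}d_e$, where $d_e=\max\{0,\theta_u+\ell_e-\theta_v\}$ for $e=(u,v)$. The next lemma says that such labels follow a constant number of node potentials, with small total deviation.

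\begin{lemma}\label{lpot}
For each $i\in[J]$ there are potentials $\pi^{i,p}\in\Rset^V$, $p\in[4/\eps]$, with entries of absolute value $O(m)$ and the following property. For every path $P$ with $i$-close labels $\theta$, one can choose indices $p(w)$, $w\in P$, such that the offsets $o_w=\theta_w-\pi^{i,p(w)}_w$ satisfy $|o_w|\leq4\sigma_i$ and
$$\sum_{e\in P}\omega^i_e=O\big(\sigma_i+\sigma_i\lambda^i(P)+d(\theta)\big).$$
Here, for $e=(u,v)$, we set $\omega^i_e=|o_v-o_u|$ if $p(u)=p(v)$, and $\omega^i_e=8\sigma_i$ otherwise.
\end{lemma}
\begin{proof}
We omit the index $i$ and put $\gamma=\eps/4$. Let $\psi_w(z)$ be the least price of a route from $s$ to $w$ whose labels lie in the zones and whose last label is at most~$z$. If this price exceeds~$1$ or no such route exists, put $\psi_w(z)=1$. The function $\psi_w$ is a nonincreasing step function. It equals $1$ near $-\infty$, and it jumps only at points of $Z_w$, which have absolute value $O(m)$. Appending an arc $e=(u,v)$ to a route shows that
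\begin{equation}
\psi_v(z)\leq\psi_u(z-\ell_e)+\lambda_e\qquad\text{for } z\in Z_v.\label{etri}
\end{equation}

Let $Y\in\operatorname{supp}R_{i-1}$ visit $w$. Clearly $\psi_w(\theta^Y_w)\leq\lambda(Y[s,w])$. Take any route to $w$ within the zones whose last label is at most $\theta^Y_w-\sigma$. Continue it along $Y[w,t]$ with the labels $\theta^Y-\sigma$, and raise the final label to $L-\sigma$. The result is an $i$-route. By Lemma~\ref{lpeel}(i), the route to $w$ has price at least $1-\lambda(Y[w,t])\geq\lambda(Y[s,w])+\eps$. Hence
\begin{equation}
\psi_w(\theta^Y_w-\sigma)\geq\psi_w(\theta^Y_w)+4\gamma.\label{ejump}
\end{equation}

For $p\in[1/\gamma]$ let $\varphi_p(z)=\min\{1,\max\{0,z/\gamma-p+1\}\}$. If $\varphi_p(\psi_w(z))=0$ for large $z$, define $\pi^p_w$ by
$$\int_{\Rset}\big(\varphi_p(\psi_w(z))-\mathbf{1}[z<\pi^p_w]\big)\,dz=0.$$
Then $\pi^p_w$ is a convex combination of the jump points of $\psi_w$. Otherwise put $\pi^p_w=0$.

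Now fix $P$ and $\theta$. Let $I=[-4\sigma,4\sigma]$ and $\chi_w(z)=\psi_w(\theta_w+z)$. Closeness gives $\theta_w+I\subseteq Z_w$. By~\eqref{etri} and monotonicity, $\chi_v(z)\leq\chi_u(z-d_e)+\lambda_e$ for $z\in I$ and $e=(u,v)\in P$. Since $\chi_u$ is monotone with values in $[0,1]$, we get $\int_I\max\{0,\chi_v-\chi_u\}\leq d_e+8\sigma\lambda_e$. All the integrals $\int_I\chi_w$ lie in $[0,8\sigma]$, so
$$W:=\sum_{(u,v)\in P}\int_I|\chi_v-\chi_u|\ \leq\ 8\sigma+2d(\theta)+16\sigma\lambda(P).$$

Call $p$ \emph{valid} at $w$ if $\chi_w(-4\sigma)\geq p\gamma$ and $\chi_w(4\sigma)\leq(p-1)\gamma$. In that case
\begin{equation}
\pi^p_w-\theta_w=-4\sigma+\int_I\varphi_p(\chi_w)\in I.\label{eoff}
\end{equation}
By closeness and~\eqref{ejump}, $\chi_w(-3\sigma)-\chi_w(3\sigma)\geq4\gamma$ at every node of~$P$. So at every node there is a \emph{safe} index $p$, meaning that $\chi_w(-3\sigma)\geq(p+1)\gamma$ and $\chi_w(3\sigma)\leq(p-2)\gamma$. Safe indices are valid. Walk along $P$ starting with a safe index, keep it as long as it is valid, and switch to a safe index when it is not.

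Suppose that $p$ is safe at $w$ and invalid at a later node $w'$. Then $|\chi_{w'}-\chi_w|\geq\gamma$ throughout $[-4\sigma,-3\sigma]$ or throughout $[3\sigma,4\sigma]$. Hence there are at most $W/(\gamma\sigma)$ switches. On an arc without a switch, \eqref{eoff} gives $|o_v-o_u|\leq\gamma^{-1}\int_I|\chi_v-\chi_u|$. Altogether $\sum_e\omega_e\leq9W/\gamma$.
\end{proof}

We can now replace each $f_j$ by a strategy with bounded memory. A \emph{trajectory} is an $s$-$t$ path $P$ with labels $B_w$ and \emph{padded lengths} $\bar\ell_e\geq\ell_e$. Its \emph{states} are the pairs $(w,B_w)$, and its \emph{error} on an arc $e=(u,v)$ is $\xi_e=B_u+\bar\ell_e-B_v$. Note that $d(B)\leq\sum_e|\xi_e|$.

\begin{lemma}\label{lchain}
For each $j<J$ with $f_j\neq0$ there is a random trajectory with $B_s=0$ and $B_t=L-\sigma_j$ such that:
\begin{enumerate}[(i)]
\item it is generated by a Markov chain with $O(1)$ states at each node of $G$;
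\item $(1-\eps)|f_j|\Pr[e\in P]\leq y_e(f_j)$ for all $e\in A$;
\item for every $i>j$, the labels $B$ are $i$-close and $\E\lambda^i(P)\leq2$;
\item $|\xi_e|\leq\sigma_j$, $\ \E\sum_e|\xi_e|=O(\sigma_j)$, and $\E(\bar\ell(P)-B_t)^2\leq5\eps\sigma_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_j$, and let $\delta\in(0,1)$ be a constant fixed below. Draw a route $(P,\theta)$ from $f_j/|f_j|$ and put $\bar\ell_e=\theta_v-\theta_u$. The labels $\theta$ are $(j+1)$-close and have no defect. Lemmas~\ref{lpot} and~\ref{lpeel}(ii) therefore give indices $p(w)$ with $\E\sum_e\omega^{j+1}_e=O(\sigma)$.

Start with $B_s=0$. On an arc $e=(u,v)$ with $v\neq t$, obtain $B_v$ by rounding $B_u+\bar\ell_e$ randomly and without bias to one of the two neighboring points of the grid $\pi^{j+1,p(v)}_v+\delta\sigma\mathbb{Z}$. On the last arc put $B_t=\theta_t$. Let $\xi'_e=\xi_e$, except that $\xi'_e=0$ on the last arc. For $v\neq t$, the difference $\theta_v-B_v$ is the sum of the $\xi'_e$ over $P[s,v]$, which is a martingale.

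We have $|\xi'_e|\leq\delta\sigma$. On every rounded arc but the first, the point being rounded is within $\omega^{j+1}_e$ of the grid, so given the route $\E|\xi'_e|\leq2\omega^{j+1}_e$. Thus $\E\sum_e|\xi'_e|\leq K_0\sigma$ for a constant $K_0\geq 1$ independent of~$\delta$. Taking $\delta=\eps/K_0$ yields $\E\sum_e(\xi'_e)^2\leq\eps\sigma^2$.

We \emph{abort} the process on the first arc that would produce $|\theta_v-B_v|>\sigma$. By Doob's maximal inequality this happens with probability at most~$\eps$. If the process is not aborted, the error $\xi''$ on the last arc equals $-\sum_e\xi'_e$ and $|\xi''|\leq\sigma$. Putting $\xi''=0$ after an abort, we have $\E(\xi'')^2\leq\eps\sigma^2$. At an inner node $w$, every state reached without an abort lies on one of the $4/\eps$ grids, within $17\sigma$ of its origin $\pi^{j+1,p}_w$. So there are $O(1)$ such states. Their labels are within $8\sigma$ of a label $\theta^Y_w$ with $Y\in\operatorname{supp}R_j$, so they are $i$-close for every $i>j$.

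A \emph{step} consists of a state, an arc, its padded length, its error, and the next state or the abort. Define a Markov chain that, in each state, selects a step with probability proportional to the probability that the above process makes this step. By induction along a topological order, each step has the same probability in the chain as in the process. The chain therefore inherits the abort probability, the bounds on the arc probabilities, and the bounds on $\E\sum|\xi'_e|$, $\E\sum(\xi'_e)^2$ and $\E(\xi'')^2$. In every state the next $\xi'$ has mean zero. Hence the $\xi'_e$ are martingale differences in the chain as well, and $\E(\sum\xi'_e)^2\leq\eps\sigma^2$.

Finally, condition the chain on not aborting. The result is again a Markov chain, and expectations of nonnegative quantities grow by a factor of at most $1/(1-\eps)$. This gives (i), (ii) and, by Lemma~\ref{lpeel}(ii), also~(iii). Since $\bar\ell(P)-B_t=\sum\xi'_e+\xi''$, the second moment in~(iv) is at most $4\eps\sigma^2/(1-\eps)\leq5\eps\sigma^2$.
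\end{proof}

\section{Approximation algorithm for RR-SP with bounded treewidth}
\label{secalg}

Assume now that the treewidth of $G$ is bounded. The algorithm searches for a path $X$ together with a short certificate that $X$ has a cheap recovery strategy. We define the certificates, prove that they are sound, prove that an optimal path has a good one, and then find the best one by dynamic programming.

For $H\subseteq A$, let $\partial H$ consist of $s$, $t$ and the nodes incident both to $H$ and to $A\setminus H$. We use a binary tree $\mathcal{T}$ of arc sets with root $A$ and the single arcs as leaves, in which each inner set is the disjoint union of its two children. We require height $h=O(\log m)$ and $|\partial H|=O(1)$ for all $H\in\mathcal{T}$. Such a tree can be built in polynomial time. Indeed, a graph of treewidth at most a constant $\kappa$ has a rooted binary tree decomposition of width at most $3\kappa+2$ and logarithmic depth, computable in polynomial time~\cite{Bod96,BH98}. Assign each arc to one bag containing its ends. At each bag, merge its own arcs by a balanced binary tree, and then merge the result with the sets coming from the children of the bag.

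Fix an integer $\rho\in[J]$, which controls the trade-off between time and accuracy. Put $D=\lceil J/\rho\rceil$ and $N=KD$, where $K$ is a sufficiently large constant. Let $M=\lceil\log_2m\rceil^3$ and
$$\mathbb{F}=\{z2^r:\ z,r\in\mathbb{Z},\ |z|\leq M,\ |r|\leq M\}.$$
Rounding a number $z$ with $|z|\leq2^M$ upward to $\mathbb{F}$ changes it by at most
\begin{equation}
2|z|/M+2^{-M}.\label{efloat}
\end{equation}
A \emph{code} is a sequence of at most $N$ numbers. At most $K$ of them are arbitrary multiples of $1/m$ in $[-m^2,m^2]$, and each of the others is an earlier term plus an element of~$\mathbb{F}$.

A \emph{request} at $H\in\mathcal{T}$ is a tuple $\tau=(u,v,\sigma,b,q)$. Here $u,v\in\partial H$ with $u$ before $v$ in a fixed topological order, $\sigma\in\{\sigma_0,\dots,\sigma_{J-1}\}$, $b$ is a number, and $q\in\mathbb{F}$ is positive. Informally, it asks for $q$ units of flow from $u$ to $v$ inside $H$ with mean length about~$b$. We write $\sigma_\tau$, $b_\tau$, $q_\tau$ for its entries. A \emph{table} is a list of at most $N$ requests whose numbers $b$ all belong to one code. As $N$, $J$ and $|\mathbb{F}|$ are polylogarithmic in $m$, the number of possible tables at $H$ is
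\begin{equation}
m^{O(1)}(\log m)^{O(D)}.\label{ecount}
\end{equation}

A \emph{certificate} for $X$ specifies a table at each $H\in\mathcal{T}$. For each request $\tau$ at an inner set $H$ it also specifies a random sequence $Q_\tau$ of requests from the tables of the children of~$H$. These requests all have scale $\sigma_\tau$, each starts where the previous one ends, and together they lead from the start of $\tau$ to its end. We require that:
\begin{enumerate}[(C1)]
\item $\sum_{\tau\text{ at }H}q_\tau\Pr[\tau'\in Q_\tau]\leq q_{\tau'}$ for every request $\tau'$ at a child of $H$;
\item every request at a leaf $\{e\}$ leads from the tail of $e$ to its head and has $b\geq\ell_e$;
\item every request at the root has $b\leq L-\sigma/2$.
\end{enumerate}
The \emph{value} $\mu$ of the certificate is the sum of the $q_\tau$ at the root. Its \emph{load} $y_e$ is the sum of the $q_\tau$ at the leaf~$\{e\}$. With $\eta(z)=\min\{z^2,|z|\}$, its \emph{error} is
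$$\mathcal{E}=\sum_{\tau\text{ at inner sets}}q_\tau\big(\E\,\eta(\zeta_\tau)+|\E\,\zeta_\tau|\big),\qquad\text{where}\quad\zeta_\tau=\frac{1}{\sigma_\tau}\Big(\sum_{\tau'\in Q_\tau}b_{\tau'}-b_\tau\Big).$$

\begin{lemma}\label{lsound}
If $X$ has a certificate with $\mu>24\mathcal{E}$, then $F_{k'}(X)\leq C(X)+g(\pmb{y})/(\mu-24\mathcal{E})$.
\end{lemma}
\begin{proof}
Pick a root request $\tau_0$ with probability $q_{\tau_0}/\mu$. Repeatedly replace a request $\tau$ at an inner set by an independent sample of $Q_\tau$. As $G$ is acyclic, each request $\tau$ appears at most once, and by (C1) it appears with probability at most $q_\tau/\mu$. The final requests form an $s$-$t$ path $Y$ with $\Pr[e\in Y]\leq y_e/\mu$. By (C2),
$$\ell(Y)\leq b_{\tau_0}+\sigma_{\tau_0}\sum\zeta_\tau,$$
where the sum is over the replaced requests. By (C3) and~\eqref{elen}, $Y\notin\Phi(X,k')$ implies $\sum\zeta_\tau\geq1/2$.

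Let $\zeta'_\tau=\zeta_\tau\mathbf{1}[|\zeta_\tau|\leq1]$ and $\zeta''_\tau=\zeta_\tau-\zeta'_\tau$, and write $\zeta_\tau=(\zeta'_\tau-\E\zeta'_\tau)+(\zeta''_\tau+\E\zeta'_\tau)$. The first terms are martingale differences with variances at most $\E\eta(\zeta_\tau)$. Their sum thus has second moment at most $\mathcal{E}/\mu$. The second terms satisfy $\E|\zeta''_\tau+\E\zeta'_\tau|\leq2\E|\zeta''_\tau|+|\E\zeta_\tau|$, so their sum has expected absolute value at most $2\mathcal{E}/\mu$. By the inequalities of Chebyshev and Markov, the two sums reach $1/4$ with probabilities at most $16\mathcal{E}/\mu$ and $8\mathcal{E}/\mu$. Hence there is a flow on $\Phi(X,k')$ of value at least $\mu-24\mathcal{E}$ with loads at most~$\pmb{y}$. Scale it to value~$1$ and apply~\eqref{eflow}.
\end{proof}

\begin{lemma}\label{lcomplete}
Let $\mu_0=(1-3\eps)/\rho$, let $X\in\Phi$, and let $f^*$ be a flow of value $1$ on $\Phi(X,k)$. Then $X$ has a certificate with $\mu\geq\mu_0$, $\mathcal{E}\leq6\eps\mu_0$ and $\pmb{y}\leq(1+\eps)\pmb{y}(f^*)$.
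\end{lemma}
\begin{proof}
Delete from $f^*$ all paths that contain an arc with $y_e(f^*)<\eps/m$. The remaining flow $f$ has value at least $1-\eps$, and we apply Section~\ref{secadv} to it. We obtain $\sum_{j<J}(1-\eps)|f_j|\geq1-3\eps$. So there is an interval $\{j_1,\dots,j_2\}$ of at most $D$ indices, with weights $0\leq\mu_j\leq(1-\eps)|f_j|$ that sum to~$\mu_0$. For each $j$ with $\mu_j>0$ take the chain of Lemma~\ref{lchain}. We first build a certificate with unrounded numbers $\bar b_\tau,\bar q_\tau$, and then round them.

\emph{Step 1: The unrounded certificate.}
An \emph{$H$-segment} of a trajectory is a subpath with arcs in $H$, both ends in $\partial H$ and no inner node in $\partial H$. The $H$-segments partition $P\cap H$. For an inner set $H$, each of them is a concatenation of segments of the two children. The \emph{type} of a segment consists of $H$, $j$ and the states at its two ends. By Lemma~\ref{lchain}(i), $O(D)$ types occur at each $H$, and at the root there is one type for each~$j$.

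For each type $\tau$ that occurs we create a request with scale $\sigma_j$ and
$$\bar q_\tau=\mu_j\Pr[\tau\text{ occurs}],\qquad\bar b_\tau=\E[\bar\ell(\text{the segment})\mid\tau\text{ occurs}].$$
Let $Q_\tau$ be the sequence of types into which the segment splits, given that $\tau$ occurs. Then (C1) holds with equality and (C2) holds. By Lemmas~\ref{lchain}(ii) and~\ref{lpeel}, the loads are at most $\pmb{y}(f)$.

By the Markov property, given a sequence of consecutive types, the corresponding segments are independent and each has the distribution determined by its own type. So the trajectory can be generated top-down as in the proof of Lemma~\ref{lsound}, with the padded lengths drawn last. During this process, the sum of the numbers $\bar b_\tau$ over the current requests is the conditional expectation of $\bar\ell(P)$. It is thus a martingale. Writing $\bar\zeta_\tau$ for the unrounded version of $\zeta_\tau$, we conclude from the orthogonality of martingale increments and Lemma~\ref{lchain}(iv) that
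\begin{equation}
\E\bar\zeta_\tau=0,\qquad\sum_\tau\bar q_\tau\E\bar\zeta_\tau^2\leq\sum_j\mu_j\frac{\operatorname{Var}\bar\ell(P)}{\sigma_j^2}\leq5\eps\mu_0.\label{evar}
\end{equation}
For the root type of chain $j$, Lemma~\ref{lchain}(iv) also gives
\begin{equation}
\bar b_\tau\leq L-\sigma_j+\sqrt{5\eps}\,\sigma_j\leq L-\tfrac34\sigma_j.\label{eroot}
\end{equation}

\emph{Step 2: Rounding the lengths.}
Fix $H$ and $u,v\in\partial H$. For $j_1<i\leq j_2+1$, call the $O(1)$ numbers $\pi^{i,p'}_v-\pi^{i,p}_u$ the \emph{anchors of level~$i$}. Encode the anchors of level $j_2+1$ by rounding them to multiples of $1/m$. Then, for decreasing $i$, encode each anchor of level $i$ as the nearest encoded anchor of level $i+1$ plus the difference, rounded upward to~$\mathbb{F}$. Finally, for a type $\tau$ of chain $j$ from $u$ to $v$, obtain $b_\tau$ from $\bar b_\tau$ in the same way, using the nearest encoded anchor of level $j+1$. All the numbers involved are polynomially bounded. Over all pairs $u,v$, they form a code if $K$ is large enough. Since $b_\tau\geq\bar b_\tau$, condition (C2) is preserved.

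Consider a segment of type $\tau$ in chain $j$, and let $z=B_v-B_u$. Let $\alpha_i$ and $\hat\alpha_i$ be the distances from $z$ to the nearest anchor and to the nearest encoded anchor of level~$i$. Then $\hat\alpha_{j_2+1}\leq\alpha_{j_2+1}+1/m$. For $i\leq j_2$, \eqref{efloat} gives
$$\hat\alpha_i\leq\alpha_i+\tfrac2M(\alpha_i+\hat\alpha_{i+1})+2^{-M}\leq2\alpha_i+\tfrac18\hat\alpha_{i+1}+2^{-M}.$$
Unrolling this recurrence and using~\eqref{efloat} once more,
\begin{equation}
b_\tau-\bar b_\tau\leq\frac2M\Big(|\bar b_\tau-z|+2\sum_{i=j+1}^{j_2+1}8^{j+1-i}\alpha_i+\frac2m\Big)+2^{-M}.\label{eenc}
\end{equation}

We sum~\eqref{eenc} over all segments of the trajectory, for all $H\in\mathcal{T}$, and take expectations. Each arc lies in at most $h+1$ segments, so there are at most $m(h+1)$ segments. The term $|\bar b_\tau-z|$ is at most the conditional expectation, given $\tau$, of $\sum|\xi_e|$ over the segment. These terms contribute $O(h\sigma_j)$ by Lemma~\ref{lchain}(iv). To bound $\alpha_i$, apply Lemma~\ref{lpot} at level $i$ to the labels $B$, which are $i$-close. The number $z$ differs from an anchor of level $i$ by $o_v-o_u$, so $\alpha_i$ is at most the sum of $\omega^i_e$ over the segment. By Lemma~\ref{lchain}(iii) and (iv), the expected total of the $\alpha_i$ is $O(h\sigma_i)$. Since $\sigma_i=4^{i-j}\sigma_j$, the series in~\eqref{eenc} converges, and we obtain
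\begin{equation}
\sum_{\tau\text{ in chain }j}\Pr[\tau\text{ occurs}]\,(b_\tau-\bar b_\tau)=O(h\sigma_j/M)=o(\sigma_j).\label{eround}
\end{equation}
The root type occurs with probability $1$, so \eqref{eroot} and~\eqref{eround} give (C3). The function $\eta$ is $2$-Lipschitz and $\eta(z)\leq z^2$. Hence $\E\eta(\zeta_\tau)+|\E\zeta_\tau|\leq\E\bar\zeta_\tau^2+3\E|\zeta_\tau-\bar\zeta_\tau|$. Each rounding error affects one request and the sequences containing it. So by \eqref{evar}, \eqref{eround} and (C1), the error of the certificate is now at most $(5\eps+o(1))\mu_0$.

\emph{Step 3: Rounding the amounts.}
At the root, round $\bar q_\tau$ upward to $\mathbb{F}$. Going down the tree, let $q_{\tau'}$ be the left-hand side of (C1) rounded upward to~$\mathbb{F}$. By~\eqref{efloat} and induction, a request at depth $r$ satisfies
$$\bar q_\tau\leq q_\tau\leq(1+2/M)^{r+1}\big(\bar q_\tau+(2N)^r2^{-M}\big)\leq(1+o(1))\bar q_\tau+m^{-\omega(1)}.$$
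The additive term is negligible in the error, because the $|\zeta_\tau|$, the number of requests and $1/\mu_0$ are polynomially bounded. It is negligible in the loads, because requests occur only at arcs with $y_e(f^*)\geq\eps/m$. The lemma follows.
\end{proof}

We can now describe the algorithm. It minimizes $C(X)+g(\pmb{y})$ over a family of certificates that contains those of Lemma~\ref{lcomplete}. By~\eqref{ebeta} it suffices to do this for each fixed $\beta$ that is zero or a possible load of a leaf table. The number of such values is bounded by~\eqref{ecount}. A state of the dynamic program at $H\in\mathcal{T}$ consists of:
\begin{itemize}
\item a table at $H$;
\item the number $|X\cap H|$, and the net outflow of $X\cap H$ at each node of $\partial H$;
\item an error allowance, which is a multiple of $\eps\mu_0/m$ in $[0,7\eps\mu_0]$.
\end{itemize}
For each state we store the least value of $\sum_{e\in H}(C_ex_e+\underline{c}_ey_e+\Delta_e\max\{0,y_e-\beta\})$ over all partial solutions below $H$ that are consistent with it.

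At a leaf we try $x_e\in\{0,1\}$ and check (C2). At an inner set we try all pairs of states of the children. The cardinalities and outflows must add up, and the outflow must vanish at every node that leaves the boundary. The allowance of $H$ must cover the allowances of the children plus the least error of the requests at $H$ subject to (C1). With the three tables fixed, this least error is the value of a linear program in the distributions of the $Q_\tau$. The program has polylogarithmic size, because each sequence has $O(1)$ terms. At the root we require outflows $1$ at $s$ and $-1$ at $t$, which makes $X$ a path since $G$ is acyclic. We also require $\mu\geq\mu_0$ and (C3); note that $L$ is determined by $|X|$.

Rounding the errors of the $m-1$ inner sets upward to allowances adds at most $\eps\mu_0$ in total. So the search includes the certificate that Lemma~\ref{lcomplete} gives for an optimal path and its optimal flow. The output therefore has $C(X)+g(\pmb{y})\leq(1+\eps)\OPT_k$, $\mu\geq\mu_0$ and $\mathcal{E}\leq7\eps\mu_0$. By Lemma~\ref{lsound},
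$$F_{k'}(X)\leq\frac{(1+\eps)\rho}{(1-3\eps)(1-168\eps)}\,\OPT_k.$$
The running time is polynomial in the input size $|\mathcal{I}|$ and in~\eqref{ecount}. Rescaling $\eps$ yields our main result.

\begin{theorem}\label{tmain}
Fix $\eps>0$ and a bound on the treewidth. Given an instance $\mathcal{I}$ of RR-SP, an integer $k'\in\{k,\dots,2m\}$ and an integer $\rho\geq1$, one can deterministically compute a path $X$ with $F_{k'}(X)\leq(1+\eps)\rho\,\OPT_k$ in time
$$|\mathcal{I}|^{O(1)}(\log m)^{O(\lceil J/\rho\rceil)},\qquad\text{where } J=O\Big(1+\log\frac{k'+1}{k'-k+1}\Big).$$
\end{theorem}

\begin{cor}\label{cmain}
In acyclic digraphs of bounded treewidth, and in particular in series-parallel digraphs, RR-SP admits:
\begin{enumerate}[(i)]
\item a $(1+\eps)$-approximation in $|\mathcal{I}|^{O(1)}m^{O(\log\log m)}$ time, for every fixed $\eps>0$;
\item a polynomial-time $O(\log\log m)$-approximation;
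\item a PTAS on instances with $k\leq m^{1/\log\log m}$;
\item for every fixed $\eps>0$ and arbitrary $k$, a polynomial-time algorithm that returns $X$ with $F_{k'}(X)\leq(1+\eps)\OPT_k$, where $k'=\lfloor(1+m^{-1/\log\log m})k\rfloor$.
\end{enumerate}
\end{cor}
\begin{proof}
In (i)--(iii) take $k'=k$. Use $\rho=\lceil\log\log m\rceil$ in (ii) and $\rho=1$ elsewhere. In (ii)--(iv) we have $J/\rho=O(\log m/\log\log m)$, so the running time is polynomial.
\end{proof}

\section{The RR-SP problem in series-parallel digraphs}

We now show that the polynomial algorithm of~\cite{JKZc} does not survive the subdivision of arcs. A \emph{bundle} is a parallel composition of paths, called \emph{items}. Representatives selection is RR-SP in a series composition of bundles whose items are single arcs. The notation in this section and the next is independent of Sections~\ref{secadv} and~\ref{secalg}.

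\begin{theorem}\label{tsp}
RR-SP is strongly NP-hard and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$, even if $G$ is a series composition of bundles and $\underline{\pmb{c}}=\pmb{0}$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}~\cite{GJ79}. We are given triples $S_1,\dots,S_n\subseteq[p]$ with $n\geq3$, and we ask whether some of them partition~$[p]$. Let $N=n+p$. For $u\in[p]$ define
$$z_u=u+4p^3u^2+16p^6u^3,\qquad w_u=(N+1)(z_u+4z_p),\qquad\Theta=4\sum_{u\in[p]}w_u.$$
For $S\subseteq[p]$, the equality $w(S)=w(S_i)$ implies $S=S_i$. Indeed, the terms $4z_p$ force $|S|=3$. Then the first three power sums of $S$ and $S_i$ agree, and Newton's identities apply.

There is one bundle for each element and one for each triple. Bundles contain \emph{short} items, which are single arcs, and \emph{long} items, which carry weights. The long items of element $u$ have weight $w_u$. Triple $S_i$ has two long items, of weights $\Theta-w(S_i)$ and $\Theta$. A first-stage path $X$ that uses only long items determines one \emph{active} item in each bundle, as described below. Let $W\leq N\Theta$ be the total weight of the active items, and let $T(Y)$ be the weight of those used by a path~$Y$.

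\emph{Case 1: Inclusion.} Every bundle has two long and $n-2$ short items. A long item of weight $w$ has $w+1$ arcs. The active item is the long item \emph{not} used by~$X$. Put $k=\Theta+N$. We have $T(Y)\leq|Y\setminus X|\leq T(Y)+N$, and all weights are multiples of $N+1$. Hence $Y\in\Phi(X,k)$ if and only if $T(Y)\leq\Theta$.

\emph{Case 2: Exclusion or symmetric difference.} Every bundle has $n-1$ short items, and an element bundle has one long item. A long item of weight $w$ has $w-a_1$ arcs. The active item is the one used by~$X$. Put $k=(n-1)\Theta$. Leaving an active item of weight $w$ uses at least $w$ units of recovery, and exactly $w$ if a short item is taken. Hence $Y\in\Phi(X,k)$ implies $T(Y)\geq W-(n-1)\Theta$, and the converse holds if $Y$ uses only active and short items.

In both cases let $K=n^2N\Theta$, $\Gamma=4n^2K$ and $F^*=(N-n)\Theta+\Gamma/n$. The costs of an item are placed on its first arc. Each item has deviation $\Gamma$, so $g(\pmb{y})$ is $\Gamma$ times the largest load of an item. A short item has first-stage cost $F^*+1$. A long item has first-stage cost $\Theta$ minus the weight of the item that becomes active when it is chosen. Thus $C(X)=N\Theta-W$. The graph and all the numbers are polynomially bounded. Call $S_i$ \emph{selected} if its active item has weight $\Theta-w(S_i)$.

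Suppose that an exact cover exists. Select its triples, so that $W=n\Theta$. For $i\in[n]$, let $Y_i$ use the active item of $S_i$ and, if $S_i$ is selected, the active items of its three elements. In each bundle exactly one of these paths uses the active item. Give the other $n-1$ paths distinct inactive items, which in Case~2 are the short ones. Then $T(Y_i)=\Theta$, so $Y_i\in\Phi(X,k)$. The uniform flow on $Y_1,\dots,Y_n$ shows that $F_k(X)\leq F^*$.

Conversely, suppose that $F_k(X)\leq F^*+1/2$. Then $X$ uses only long items. Draw $Y$ from an optimal flow in~\eqref{eflow}, and let $1/n+\nu$ be the largest load of an item. We have $\nu\geq0$, because an element bundle has $n$ items. The bound on $F_k(X)$ reads $W-n\Theta\geq\Gamma\nu-1/2$.

In Case~1, each active item has load at least $1/n-n\nu$, so $\Theta\geq\E T\geq W/n-nW\nu$. In Case~2, $W-(n-1)\Theta\leq\E T\leq W/n+W\nu$. In both cases $W-n\Theta\leq K\nu$. It follows that $\nu\leq1/\Gamma$ and, by integrality, $W=n\Theta$.

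Now $T-\Theta$ is an integer of constant sign, and $|\E T-\Theta|\leq K\nu$ by the same inequalities. Hence $\Pr[T\neq\Theta]\leq K\nu$. Moreover, $\E T-\Theta$ is the weighted sum, over the active items, of the load minus $1/n$. In Case~1 this sum is nonpositive and each difference is at least $-n\nu$. In Case~2 it is nonnegative and each difference is at most~$\nu$. So every active item has load within $K\nu$ of $1/n$.

Triple items weigh at least $3\Theta/4$, and the active element items weigh $\Theta/4$ in total. So if $T(Y)=\Theta$, then $Y$ uses the active item of exactly one triple $S_i$. Its active element items are then exactly those of $S_i$ if $S_i$ is selected, and there are none otherwise. Let an element $u$ lie in $c$ selected triples. The load of its active item differs from the total load of the active items of these triples by at most $n\Pr[T\neq\Theta]$. Therefore $|1/n-c/n|\leq3nK\nu<1/n$, and so $c=1$. The selected triples form an exact cover.

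This proves strong NP-hardness. As $F^*$ is polynomially bounded, an FPTAS would find $X$ with $F_k(X)\leq F^*+1/2$ in polynomial time whenever an exact cover exists.
\end{proof}

\section{The RR-SP problem without a bound on the treewidth}

Finally, we show that the ratio $m$ of~\cite{JKZb} is essentially optimal. From the reduction in~\cite{JKZb} we borrow the use of recovery paths indexed by tuples, and of arcs that are affordable in only one stage. The stronger bound and the planarity come from starting with the independent set problem and drawing the instance as a grid.

\begin{theorem}\label{tplanar}
For every $\eps>0$, it is NP-hard to approximate RR-SP within $m^{1-\eps}$ in planar acyclic digraphs.
\end{theorem}
\begin{proof}
For every $\eps'>0$, it is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\eps'}$~\cite{Z07}. Take such a graph, with $q\geq1$ edges and independence number~$\alpha$, and let $r=\lceil4/\eps\rceil$.

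For each $r$-tuple of vertices, draw an $s$-$t$ path from left to right, called a \emph{lane}. The lanes are internally disjoint. For each edge $\{u,v\}$ in turn, from left to right, draw two \emph{columns} that cross all the lanes and have only their first and last nodes in common. Successive pairs of columns run alternately downward and upward, and each pair starts at the node where the previous pair ends. Join $s$ to the start of the first pair, and the end of the last pair to~$t$. One column of the pair \emph{bans} $u$ and the other bans~$v$. A column shares one arc with every lane whose tuple avoids the banned vertex, and a single node with every other lane.

The digraph is planar by construction. Listing the columns from left to right shows that it is acyclic. Subdivide arcs that are not shared so that all lanes have the same number $n_1=O(q)$ of arcs, and all columns have the same number $O(n^r)$ of arcs. Then $m=O(n^{r+2})$.

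Arcs that lie on a lane but on no column have $C_e=1$. Arcs that lie on no lane have $\underline{c}_e=1$. The first arc of each lane has $\Delta_e=1$, and $\Gamma=1$. All other costs and deviations are zero. A path $X$ with $C(X)=0$ takes one column from each pair, and all such paths have the same number $n_2$ of arcs. Put $k=a_1(n_1-q)+a_2(n_2-q)$.

The set $I$ of vertices not banned by $X$ is independent. A lane belongs to $\Phi(X,k)$ if and only if it shares $q$ arcs with $X$, that is, if and only if its tuple lies in $I^r$. Every other path that is not a lane has second-stage cost at least~$1$. So if $I\neq\emptyset$, then $F_k(X)=|I|^{-r}$: the uniform flow on these lanes gives the upper bound, and spreading the budget evenly over them gives the lower bound. If $I=\emptyset$ or $C(X)>0$, then $F_k(X)\geq1$, and we let $I$ be a single vertex instead. Banning only vertices outside a maximum independent set shows that $\OPT_k=\alpha^{-r}$.

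An $m^{1-\eps}$-approximation thus yields an independent set $I$ with $\alpha/|I|\leq m^{(1-\eps)/r}=O(n^{1-\eps/2})$, which is NP-hard to achieve.
\end{proof}

A minor-closed class of graphs that omits some planar graph has bounded treewidth~\cite{RS86}. Corollary~\ref{cmain} and Theorem~\ref{tplanar} therefore leave no intermediate case.

\begin{cor}
Let $\mathcal{G}$ be a minor-closed class of graphs, and consider RR-SP in acyclic digraphs whose underlying graphs belong to~$\mathcal{G}$. If $\mathcal{G}$ omits some planar graph, then the problem has an approximation scheme running in $|\mathcal{I}|^{O(1)}m^{O(\log\log m)}$ time and a polynomial-time $O(\log\log m)$-approximation. Otherwise, it is NP-hard to approximate within $m^{1-\eps}$ for every $\eps>0$.
\end{cor}

\begin{thebibliography}{99}

\bibitem{BEH10} G.~Baier, T.~Erlebach, A.~Hall, E.~K\"ohler, P.~Kolman, O.~Pangr\'ac, H.~Schilling, and M.~Skutella. Length-bounded cuts and flows. \emph{ACM Transactions on Algorithms}, 7(1), Article~4, 2010.

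\bibitem{BS03} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{Bod96} H.~L.~Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25:1305--1317, 1996.

\bibitem{BH98} H.~L.~Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. \emph{SIAM Journal on Computing}, 27:1725--1746, 1998.

\bibitem{B12} C.~B\"using. Recoverable robust shortest path problems. \emph{Networks}, 59:181--189, 2012.

\bibitem{GJ79} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. W.~H.~Freeman, 1979.

\bibitem{GLW22} M.~Goerigk, S.~Lendl, and L.~Wulf. Recoverable robust representatives selection problems with discrete budgeted uncertainty. \emph{European Journal of Operational Research}, 303:567--580, 2022.

\bibitem{JKZa} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715.

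\bibitem{JKZb} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty. arXiv:2410.09425.

\bibitem{JKZc} M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Recoverable robust representatives selection problem under interval continuous budgeted uncertainty. arXiv:2608.15836, 2026.

\bibitem{LLMS09} C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, and S.~Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In \emph{Robust and Online Large-Scale Optimization}, LNCS 5868, pages 1--27. Springer, 2009.

\bibitem{NO13} E.~Nasrabadi and J.~B.~Orlin. Robust optimization with incremental recourse. arXiv:1312.4075, 2013.

\bibitem{RS86} N.~Robertson and P.~D.~Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41:92--114, 1986.

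\bibitem{Z07} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
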